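\documentclass[11pt,reqno]{article}
\usepackage[a4paper,width=15cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{\|\mu(n)-p^*\|_{\operatorname{TV}}}
\newcommand{\proofheading}[1]{\bigskip\noindent\textbf{#1}\par\smallskip}

\title{Self-Balancing Sequential Sampling:\\ Sharp Error Bounds for Every Bias and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-balancing sampler of McNulty and Raban draws from $d$ outcomes and multiplies the weight of outcome $i$ by $e^{-\beta_i}$ whenever it is drawn. They bounded the expected total variation error after $n$ draws by $O(1/n)$, with a constant that depends on $d$, the initial law and the ratios of the $\beta_i$. We prove that (i) the expected error lies within $180d/n$ of an explicit Gaussian expression, for all parameters and every $n$, (ii) the best constant in the $O(1/n)$ bound equals a sum of three explicit terms up to absolute factors, and (iii) the almost sure rate is $\sqrt{\log n}/n$, with an exact constant. Their conjecture on the predictability of the sampler also follows. The proofs represent the counts at a fixed time as a function of $d$ independent normal variables, and show that this function is affine up to a mean $\ell^1$ error of order $d$.
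\end{abstract}

\section{Introduction}

Suppose that outcomes $X_1,X_2,\dots$ must be drawn from $[d]=\{1,\dots,d\}$ so that their empirical law
\[
\mu(n):=\frac{N(n)}{n},\qquad N_i(n):=\#\{j\le n:X_j=i\},
\]
stays close to a target $p^*$. Independent draws leave an error of order $n^{-1/2}$. A fixed schedule reduces this to $n^{-1}$ but reveals every draw in advance, which defeats the purpose of an audit or a randomized trial.

McNulty and Raban \cite{MR} study a rule between these extremes. Given bias parameters $\beta_i>0$ and an initial law $p(0)$, their \emph{self-balancing sampler} draws $X_{n+1}$ from
\[
p_i(n):=\frac{p_i(0)e^{-\beta_iN_i(n)}}{\sum_jp_j(0)e^{-\beta_jN_j(n)}}.
\]
Its target is $p_i^*:=\beta_i^{-1}/S_\beta$, where $S_\beta:=\sum_j\beta_j^{-1}$. Their main theorem \cite[Theorem 2.6]{MR} gives $\E\TV=O(1/n)$ and, if $\max_i\beta_i\le1$,
\begin{equation}\label{eq:MR}
\E\TV\le\frac{C(d,\kappa,p(0),p^*)}{n}\times
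\begin{cases}\sum_i\beta_i^{-1}&\text{if }p(0)\ne p^*,\\[2pt]
\sum_i\beta_i^{-1/2}&\text{if }p(0)=p^*.\end{cases}
\end{equation}
Here $\kappa:=\max_i\beta_i/\min_i\beta_i$. Even for $p(0)=p^*$, their proof yields a constant of order $d\kappa$, so the guarantee deteriorates when there are many outcomes or one rare outcome. Whether the dependence on $\beta$ is sharp is addressed in \cite{MR} by heuristics and simulation.

In this paper we compute the expected error itself, up to a term of the size caused by rounding $d$ numbers to integers. For $p(0)=p^*$, the result is
\begin{equation}\label{eq:aligned}
\left|\,\E\TV-\frac1{2n}\sqrt{\frac{1-e^{-2n/S_\beta}}{\pi}}\;\sum_{i=1}^d\sqrt{\frac{1-p_i^*}{\beta_i}}\,\right|\le\frac{180\,d}{n},
\end{equation}
with no restriction on $n$, $d$ or $\beta$. Theorem~\ref{thm:main} gives the corresponding formula for every initial law.

\paragraph*{Related Work.}
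The closest result is \eqref{eq:MR}. Before it, Hu \cite{Hu} obtained the rate $O_p(1/n)$ for a general class of biased-coin designs with rational targets. Ding and Anantharam \cite{DA} study a true self-avoiding walk whose local rule is a self-balancing sampler when the target is uniform. They prove exponential moment bounds and an almost sure upper bound $O(\sqrt{\log n}/n)$. All three works use drift conditions, and their constants depend on the model.

The sampler is also a nonlinear P\'olya urn. Gottfried and Grosskinsky \cite{GG} identify limiting proportions for such urns, including a two-color example with exponentially decreasing feedback. For the classical P\'olya urn, Janson \cite{Jan} couples the counts with their Dirichlet limit at the lattice scale. We start from the continuous-time embedding of Athreya and Karlin \cite{AK} and Rubin (see \cite{Dav}), which both \cite{MR} and \cite{DA} apply to cover times. Each of its clocks is a continuous-time version of the approximate counter analyzed by Flajolet \cite{Fla}.

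Our coupling bound has the form of Tusn\'ady's inequality for the binomial law \cite{CP}. Quantile inequalities of this type are well developed for sums of independent variables \cite{GN,MZ}. We prove the one we need directly, to have a numerical constant valid at all quantiles. That proof combines Efron's monotonicity argument \cite{Ef}, the expression of a density through its Stein kernel (see \cite{NV}), and a signed-root comparison like the one used for gamma laws by Harremo\"es \cite{Har}.

\paragraph*{Outline.}
Section~\ref{sec:clocks} replaces each clock of the embedding by one that depends on a single normal variable. This preserves the joint law of the counts at each fixed time and leads to a Gaussian coupling that is uniform in the parameters. Section~\ref{sec:rates} deduces the formula for the expected error, matching upper and lower bounds, and the exact pathwise rate. Section~\ref{sec:conseq} treats concentration and proves the predictability conjecture of \cite{MR}. All proofs are in Appendix~\ref{app}.

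\section{Main results}

\subsection{Definitions}

Throughout, $d\ge2$, $\beta\in(0,\infty)^d$, and $w:=p(0)$ has full support. Let $\cF_n:=\sigma(X_1,\dots,X_n)$ and $Y(n):=N(n)-np^*$, so that $\TV=\|Y(n)\|_1/(2n)$. We write $a\asymp b$ if $a/b$ lies between two positive \emph{absolute} constants. The vector $G=(G_1,\dots,G_d)$ is standard normal, and $\Phi$ is the distribution function of $G_1$. As in \cite{MR}, the mismatch of the initial law is measured by
\[
c_i:=\log\frac{w_i}{p_i^*}-\sum_jp_j^*\log\frac{w_j}{p_j^*}.
\]
These numbers all vanish exactly when $w=p^*$.

For $t\ge0$, put
\[
m_i(t):=\frac{\log(1+\beta_iw_it)}{\beta_i},\qquad
s_i(t):=\frac{1-e^{-\beta_im_i(t)}}{\beta_i},\qquad
v_i(t):=\frac{1-e^{-2\beta_im_i(t)}}{2\beta_i}.
\]
For $n\ge1$, let $t_n$ be the unique solution of $\sum_im_i(t_n)=n$. With $m_i,s_i,v_i$ evaluated at $t_n$, set $q_i:=s_i/\sum_js_j$ and define the Gaussian vector
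\[
Z_i(n):=m_i+\sqrt{v_i}\,G_i-q_i\sum_j\sqrt{v_j}\,G_j .
\]
Its coordinates sum to $n$. The mean and variance of $Z_i(n)-np_i^*$ are
\[
\delta_i(n):=m_i-np_i^*,\qquad \sigma_i(n)^2:=(1-q_i)^2v_i+q_i^2\sum_{j\ne i}v_j .
\]

\subsection{Clock-based sampling}\label{sec:clocks}

In this section we couple $N(n)$ with $Z(n)$. The proofs are in Appendix~\ref{app:clocks}.

Let $E_{i,l}$ be independent exponential variables of mean one. Give outcome $i$ a clock that rings at the times
\[
T_{i,k}:=\frac1{w_i}\sum_{l=0}^{k-1}e^{\beta_il}E_{i,l},\qquad k\ge1,
\]
and set $T_{i,0}:=0$. After $k$ rings, clock $i$ has rate $w_ie^{-\beta_ik}$. By memorylessness, the labels of the successive rings have the law of $(X_n)_{n\ge1}$.

Now let $\widetilde T_{i,k}$ be the $\Phi(-G_i)$-quantile of the law of $T_{i,k}$, with $\widetilde T_{i,0}:=0$. The same variable $G_i$ serves for every $k$, so we call these clocks \emph{frozen}. Let
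\[
\widetilde B_i(t):=\max\{k:\widetilde T_{i,k}\le t\},
\]
and let $\widetilde N(n)$ be the value of the vector $\widetilde B$ at the $n$th ring of the frozen clocks taken together.

\begin{proposition}[Frozen clocks]\label{prop:frozen}
For each $n\ge1$, the vectors $\widetilde N(n)$ and $N(n)$ have the same law.
\end{proposition}

This is an identity at a single time, not between processes. Its advantage is that a frozen clock produces no new randomness between the deterministic time $t_n$ and the random time of the $n$th ring.

\begin{theorem}[Gaussian coupling]\label{thm:coupling}
Almost surely, for all $n\ge1$,
\[
\|\widetilde N(n)-Z(n)\|_1\le180\,\bigl(d+\|G\|_2^2\bigr).
\]
In particular, $\E\|\widetilde N(n)-Z(n)\|_1\le360\,d$.
\end{theorem}

Thus the average error per coordinate is bounded by an absolute constant, however large the fluctuations of the counts are.

\subsection{Sharp convergence of the empirical distribution}\label{sec:rates}

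We now state our main result and the bounds that accompany it. The proofs are in Appendix~\ref{app:rates}.

\begin{theorem}[Average-case error]\label{thm:main}
For all $d$, $\beta$, $p(0)$ and $n\ge1$,
\[
\left|\,\E\TV-\frac1{2n}\sum_{i=1}^d\E\bigl|\delta_i(n)+\sigma_i(n)G_1\bigr|\,\right|\le\frac{180\,d}{n}.
\]
As $n\to\infty$, we have $\delta_i(n)\to c_i/\beta_i$ and $\sigma_i(n)^2\to(1-p_i^*)/(2\beta_i)$. If $p(0)=p^*$, the inequality becomes \eqref{eq:aligned}.
\end{theorem}

The limiting values give the folded-normal expression proposed heuristically in \cite[Section 3.1]{MR} for fixed $d$ and weak bias at stationarity. The theorem proves that prediction and extends it to finite times and arbitrary parameters.

The remainder cannot be made uniformly smaller than order $d/n$. Take $d$ even, $p(0)$ uniform, equal biases, and $n$ an odd multiple of $d/2$. Then every $|Y_i(n)|$ is at least $1/2$, so the error is at least $d/(4n)$. The Gaussian term, however, tends to zero as the bias grows.

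\begin{theorem}[Matching bounds]\label{thm:matching}
\leavevmode
\begin{enumerate}
\item[(i)] For all $d$, $\beta$ and $p(0)$,
\[
\sup_{n\ge1}\,n\,\E\TV\;\asymp\;\limsup_{n\to\infty}\,n\,\E\TV\;\asymp\;K,
\]
where
\[
K:=d+\sum_i\sqrt{\frac{1-p_i^*}{\beta_i}}+\sum_i\frac{|c_i|}{\beta_i}.
\]
\item[(ii)] If $\max_i\beta_i\le1$, then for every $n\ge1/\min_ip_i^*$,
\[
n\,\E\TV\;\asymp\;d+\sum_i\bigl(|\delta_i(n)|+\sigma_i(n)\bigr).
\]
\end{enumerate}
\end{theorem}

The three terms of $K$ account for rounding, fluctuation and initialization. In particular, the case $p(0)=p^*$ of \eqref{eq:MR} holds with an absolute constant. Even that statement can be far from sharp: for $d=2$, $\beta=(h,1)$ and $p(0)=p^*$, we have $K\le4$ while $\sum_i\beta_i^{-1/2}>h^{-1/2}$.

The theorem also locates the transition between the two cases of \eqref{eq:MR}. If all biases equal $h\le1$, the initial law leaves the order of $K$ unchanged exactly when $d^{-1}\sum_i|c_i|=O(\sqrt h)$.

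Finally, we replace the almost sure bound $O(\log n/n)$ of \cite[Theorem 2.8]{MR} by an exact statement. For $x\in\R^d$ write $\Pi x:=x-(\sum_jx_j)p^*$, and let
\[
\cK:=\Bigl\{\Pi u:\ u\in[0,\infty)^d,\ \sum_i\beta_iu_i^2\le2\Bigr\}.
\]

\begin{theorem}[Exact pathwise rate]\label{thm:path}
Almost surely, the sequence $(Y(n)/\sqrt{\log n})_{n\ge2}$ is bounded and its set of limit points is $\cK$. Consequently, almost surely,
\[
\limsup_{n\to\infty}\frac{n\,\TV}{\sqrt{\log n}}=\sqrt{2S_\beta}\,\max_{A\subseteq[d]}\sqrt{p^*(A)}\,\bigl(1-p^*(A)\bigr).
\]
\end{theorem}

The constraint $u\ge0$ arises because a clock is much more likely to run far ahead than to fall equally far behind.

\section{Consequences of the Gaussian coupling}\label{sec:conseq}

Theorem~\ref{thm:coupling} controls the joint law of the counts, so it applies to quantities other than the mean error. We give two examples, proved in Appendix~\ref{app:conseq}.

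\subsection{Concentration}

\begin{corollary}\label{cor:conc}
For every $n\ge1$ and $x>0$, with probability at least $1-3e^{-x}$,
\[
\left|\TV-\frac1{2n}\sum_i\E\bigl|\delta_i(n)+\sigma_i(n)G_1\bigr|\right|\le\frac{\sqrt{S_\beta x}+360(d+x)}{n}.
\]
\end{corollary}

With equal biases $h$ and $p(0)=p^*$, the Gaussian term has order $d/(n\sqrt h)$ once $n\ge S_\beta=d/h$. Its relative error as an approximation to a single run is then small when $d$ is large and $h$ is small.

\subsection{Adversarial predictability}

An observer who knows $\cF_n$ and guesses optimally predicts $X_{n+1}$ with probability $\E\max_ip_i(n)$. Let $p_{\max}^*:=\max_ip_i^*$, and let $I^*$ be the set of maximizers. McNulty and Raban conjectured that if $|I^*|\ge2$, the long-run advantage over $p^*_{\max}$ has the order of the square root of the bias. They proved this for $d=2$ and derived the constant below heuristically \cite[Section 3.2]{MR}.

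\begin{corollary}\label{cor:pred}
Fix $d$, $p(0)$ and $b\in(0,\infty)^d$, and let $\beta=hb$. As $h\downarrow0$,
\[
\limsup_{n\to\infty}\left|\,\E\max_ip_i(n)-p^*_{\max}-p^*_{\max}\sqrt{\frac{\min_i\beta_i}{2}}\;\E\max_{i\in I^*}G_i\,\right|=O(h).
\]
\end{corollary}

Since $\E\max_{i\in I^*}G_i>0$ when $|I^*|\ge2$, this proves the conjecture. The ratios $b_i/b_j$ need not be rational.

\section{Concluding Remarks}

For fixed bias parameters, Theorem~\ref{thm:main} determines the expected error up to $O(d/n)$, and Theorem~\ref{thm:matching} determines the best constant in the $1/n$ rate up to absolute factors. We have not optimized the number $180$.

Two cases are not covered. When $n$ is at most of order $d$, the remainder in Theorem~\ref{thm:main} is too large to be informative, and rare outcomes presumably call for a Poisson approximation. Also, biases that change with $n$, as in \cite[Theorem 2.7]{MR}, make the clock rates depend on the total count. The independence behind Proposition~\ref{prop:frozen} is then lost.

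\appendix
\section{Proof Appendix}\label{app}

\subsection{Section 2.2 Proofs: Clock-Based Sampling}\label{app:clocks}

\proofheading{Proof of Proposition~\ref{prop:frozen} (Frozen Clocks)}
\noindent\emph{Proposition.} For each $n\ge1$, $\widetilde N(n)$ has the law of $N(n)$.

\begin{proof}
For $k\ge1$, the distribution function $F_{i,k}$ of $T_{i,k}$ is continuous and strictly increasing on $[0,\infty)$. For each $t>0$, $F_{i,k}(t)$ decreases strictly to $0$ as $k\to\infty$. Hence $\widetilde T_{i,k}$ has distribution function $F_{i,k}$ and increases strictly to infinity in $k$. Different frozen clocks are independent, so almost surely no two ring together, and $\widetilde N(n)$ is well defined.

Fix nonnegative integers $x_1,\dots,x_d$ with sum $n$. In the embedding, the event that $N(n)=x$ and the $n$th ring belongs to clock $i$ occurs exactly when $x_i\ge1$ and
\[
T_{j,x_j}\le T_{i,x_i}<T_{j,x_j+1}\qquad\text{for all }j\ne i.
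\]
Since $T_{j,x_j}<T_{j,x_j+1}$, we have $\P(T_{j,x_j}\le t<T_{j,x_j+1})=F_{j,x_j}(t)-F_{j,x_j+1}(t)$, where $F_{j,0}:=1$. Conditioning on $T_{i,x_i}$ gives
\[
\P(N(n)=x)=\sum_{i:\,x_i\ge1}\int_0^\infty\prod_{j\ne i}\bigl(F_{j,x_j}(t)-F_{j,x_j+1}(t)\bigr)\,dF_{i,x_i}(t).
\]
We used only independence between clocks, monotonicity within each clock, and the marginals $F_{i,k}$. The frozen clocks share these properties, so the same formula gives $\P(\widetilde N(n)=x)$.
\end{proof}

\proofheading{Proof of Theorem~\ref{thm:coupling} (Gaussian Coupling)}
\noindent\emph{Theorem.} Almost surely, $\|\widetilde N(n)-Z(n)\|_1\le180(d+\|G\|_2^2)$ for all $n\ge1$.

\medskip
We approximate first a single ring time, then a whole clock, and finally the vector of counts.

\begin{lemma}\label{lem:quantile}
Let $W=\sum_{j=1}^ka_jE_j$, where $0<a_j\le1$ and the $E_j$ are independent exponential variables of mean one. Put $\lambda=\sum_ja_j$ and $\sigma^2=\sum_ja_j^2$, and let $Q(g)$ be the $\Phi(g)$-quantile of $W$. Then
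\[
|Q(g)-\lambda-\sigma g|\le2(1+g^2)\qquad\text{for all }g\in\R.
\]
\end{lemma}

\begin{proof}
By scaling, we may assume $\max_ja_j=1$, so that $\lambda,\sigma\ge1$. We use the standard fact that if a ratio of densities $f_1/f_2$ is nondecreasing, then each quantile of $f_1$ is at least the corresponding quantile of $f_2$. The reverse holds for a nonincreasing ratio.

\emph{The Stein kernel.} The density $f$ of $W$ is smooth and positive on $(0,\infty)$. It is log-concave on $\R$, being a convolution of log-concave densities. For $x>0$, define
\[
\psi_j(x):=\int_0^\infty e^{-u/a_j}\frac{f(x-u)}{f(x)}\,du,\qquad\tau(x):=\sum_ja_j\psi_j(x)>0.
\]
By log-concavity, each $\psi_j$ is nondecreasing. The Laplace transform of $f$ is $\hat f(z)=\prod_j(1+a_jz)^{-1}$, and that of $\psi_jf$ is $a_j\hat f(z)/(1+a_jz)$. The latter transforms sum to $-\hat f'(z)$, so $\sum_j\psi_j(x)=x$. As $a_j\le1$, it follows that
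\[
0\le\tau'(x)\le1,\qquad\tau(x)\le x.
\]
Set $\tau(0):=0$. From $(\psi_jf)'=f-\psi_jf/a_j$ and $\int\psi_jf=a_j$, we obtain
\begin{equation}\label{eq:stein}
(\tau f)'(x)=(\lambda-x)f(x),\qquad\E\tau(W)=\sigma^2.
\end{equation}
For $x\ge0$ we therefore have $|\tau(x)-\sigma^2|\le\E|W-x|\le(\sigma^2+(x-\lambda)^2)^{1/2}$. Dividing by $\sqrt{\tau(x)}+\sigma\ge\sigma\ge1$ gives
\begin{equation}\label{eq:tausigma}
\bigl|\sqrt{\tau(\lambda)}-\sigma\bigr|\le1,\qquad\bigl|\sqrt{\tau(\lambda-1)}-\sigma\bigr|\le\sqrt2.
\end{equation}

\emph{Lower bound.} Let $x_0=\lambda-1$. We claim that $Q(g)\ge x_0+\sqrt{\tau(x_0)}\,g$. This is trivial if $x_0=0$. Otherwise \eqref{eq:stein} gives, for $x>0$,
\[
-\frac{f'(x)}{f(x)}=\frac{x-\lambda+\tau'(x)}{\tau(x)}\le\frac{x-x_0}{\tau(x)}\le\frac{x-x_0}{\tau(x_0)}.
\]
The last step holds on both sides of $x_0$ because $\tau$ is nondecreasing. Since $f$ vanishes on $(-\infty,0)$, its ratio to the normal density with mean $x_0$ and variance $\tau(x_0)$ is nondecreasing on $\R$. This proves the claim, and \eqref{eq:tausigma} yields
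\[
Q(g)-\lambda-\sigma g\ge-1-\sqrt2\,|g|\ge-2(1+g^2).
\]

\emph{Upper bound.} For $x>0$, define $r(x)>0$ and $h(x)$ by
\[
\frac1{r(x)^2}:=\int_0^1\frac{2y\,dy}{\tau(\lambda+y(x-\lambda))},\qquad h(x):=\frac{x-\lambda}{r(x)}.
\]
The function $r$ is smooth and nondecreasing, and $r(x)^2$ lies between $\tau(\lambda)$ and $\tau(x)$. Moreover,
\[
\frac{h(x)^2}{2}=\int_\lambda^x\frac{u-\lambda}{\tau(u)}\,du,
\]
so $h'=r/\tau>0$. Since $\tau(u)\le u$, the integral diverges at both $0$ and $\infty$. Thus $h$ maps $(0,\infty)$ onto $\R$.

By \eqref{eq:stein}, $\tau f$ is proportional to $e^{-h^2/2}$. The density of $h(W)$ at $h(x)$ is $f(x)/h'(x)$, which is therefore proportional to $e^{-h(x)^2/2}/r(x)$. Its ratio to the standard normal density is nonincreasing, so $Q(g)\le x:=h^{-1}(g)$.

For this $x$ we have $x-\lambda=g\,r(x)$, and hence $|r(x)^2-\tau(\lambda)|\le|x-\lambda|=|g|\,r(x)$. It follows that $|r(x)-\sqrt{\tau(\lambda)}|\le|g|$. With \eqref{eq:tausigma}, this gives
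\[
Q(g)-\lambda-\sigma g\le g\,(r(x)-\sigma)\le g^2+|g|\le2(1+g^2).\qedhere
\]
\end{proof}

Part (a) of the next lemma is the uniform estimate we need. Part (b) is used only for Theorem~\ref{thm:path}. It is a quantile form of tail bounds like those in \cite[Lemma 3.3]{DA}.

\begin{lemma}\label{lem:clock}
For every $i$, every value of $G_i$ and all $t\ge0$:
\begin{enumerate}
\item[(a)] $\bigl|\widetilde B_i(t)-m_i(t)-\sqrt{v_i(t)}\,G_i\bigr|\le88(1+G_i^2)$;
\item[(b)] $-C\log(2+G_i^2)\le\widetilde B_i(t)-m_i(t)\le|G_i|/\sqrt{\beta_i}+C$, where $C$ depends only on $\beta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$ and rescale time so that $w=1$. Write $g=G_i$, $\gamma=1+g^2$ and $V(x)=\int_0^xe^{-2\beta y}\,dy$. Then $v(t)=V(m(t))$, and $V$ is $1$-Lipschitz and at most $1/(2\beta)$. For $k\ge0$, define
\[
u_k:=m(\widetilde T_k)-k,\qquad z_k:=\frac{e^{\beta u_k}-1}{\beta}=e^{-\beta k}\widetilde T_k-\int_0^ke^{-\beta y}\,dy.
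\]
For $k\ge1$, apply Lemma~\ref{lem:quantile} with $a_j=e^{-\beta j}$, so that $e^{-\beta k}\widetilde T_k=Q(-g)$. Comparing sums with integrals gives $|\lambda-\int_0^ke^{-\beta y}dy|\le1$ and $|\sigma^2-V(k)|\le1$. The second bound implies $|\sigma-\sqrt{V(k)}|\le1$. Therefore
\begin{equation}\label{eq:z}
\bigl|z_k+\sqrt{V(k)}\,g\bigr|\le2\gamma+1+|g|\le4\gamma,
\end{equation}
and this is trivial for $k=0$.

\emph{Step 1: early rings.} Let $j=\lceil m(\widetilde T_k)\rceil$ and $r=k-j$, so that $-u_k\le r+1$. Suppose $r\ge1$. The joint density of $(e^{\beta l}E_l)_{j\le l<k}$ is at most $e^{-\beta jr-\beta r(r-1)/2}$. Also, $\widetilde T_ke^{-\beta j}\le\widetilde T_k/(1+\beta\widetilde T_k)\le1/\beta$. Treating $\widetilde T_k$ as a fixed number and using the volume of a simplex, we get
\[
\Phi(-g)\le\P\Bigl(\sum_{l=j}^{k-1}e^{\beta l}E_l\le\widetilde T_k\Bigr)\le\frac{\beta^{-r}}{r!}\,e^{-\beta r(r-1)/2}\le e^{e/\beta-r-\beta r(r-1)/2}.
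\]
On the other hand, $\Phi(-g)\ge(2\pi)^{-1/2}e^{-(|g|+1)^2/2}\ge e^{-(|g|+2)^2/2}$. Hence
\begin{equation}\label{eq:early}
r+\frac{\beta r(r-1)}2\le\frac e\beta+\frac{(|g|+2)^2}{2}\qquad\text{whenever }r\ge1.
\end{equation}

\emph{Step 2: ring times.} We show that
\begin{equation}\label{eq:u}
\bigl|u_k+\sqrt{V(k)}\,g\bigr|\le76\gamma.
\end{equation}
The upper bound follows from \eqref{eq:z}, since $u_k\le z_k$. For the lower bound there are two cases.

If $\beta\gamma\le1/25$, then \eqref{eq:z} gives $|z_k|\le\sqrt{\gamma/\beta}+4\gamma\le2\sqrt{\gamma/\beta}$, so $\beta|z_k|\le2/5$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $u_k\ge z_k-\beta z_k^2\ge z_k-4\gamma$, and \eqref{eq:z} finishes this case.

If $\beta\gamma>1/25$, then $\sqrt{V(k)}\,|g|\le\sqrt{\gamma/(2\beta)}\le4\gamma$. Using $(|g|+2)^2\le5\gamma$ in \eqref{eq:early} gives $r\le(25e+5/2)\gamma\le71\gamma$. Thus $u_k\ge-72\gamma$, which proves \eqref{eq:u}.

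\emph{Step 3: all times.} Fix $t$ and let $k=\widetilde B(t)$. As $\widetilde T_k\le t<\widetilde T_{k+1}$,
\begin{equation}\label{eq:sandwich}
u_k\le m(t)-k\le u_{k+1}+1.
\end{equation}
Combining this with \eqref{eq:u} and $|\sqrt{V(k+1)}-\sqrt{V(k)}|\le1$ gives
\begin{equation}\label{eq:almost}
\bigl|k-m(t)-\sqrt{V(k)}\,g\bigr|\le76\gamma+1+|g|\le78\gamma.
\end{equation}
Let $\rho_\pm=|\sqrt{V(k)}\pm\sqrt{v(t)}|$. Then $\rho_-\rho_+\le|k-m(t)|\le\rho_+|g|+78\gamma$. If $\rho_->|g|$, this implies $(\rho_--|g|)^2\le(\rho_--|g|)\rho_+\le78\gamma$. In either case, $\rho_-\le10\sqrt\gamma$. Replacing $V(k)$ by $v(t)$ in \eqref{eq:almost} therefore costs at most $10\gamma$, which proves (a).

For (b), \eqref{eq:sandwich} and \eqref{eq:early} give
\[
k-m(t)\le-u_k\le r+1\le2+\frac{\sqrt{2e}}\beta+\frac{|g|+2}{\sqrt\beta},
\]
while \eqref{eq:sandwich} and \eqref{eq:z} give
\[
m(t)-k\le1+\frac{\log(1+\beta z_{k+1})}{\beta}\le1+\frac{\log(1+\sqrt{\beta\gamma}+4\beta\gamma)}{\beta}\le C\log(1+\gamma).\qedhere
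\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
For any $t\ge0$, the vectors $\widetilde N(n)$ and $\widetilde B(t)$ lie on one coordinatewise nondecreasing path. Since $\sum_iZ_i(n)=n$,
\[
\|\widetilde N(n)-\widetilde B(t)\|_1=\Bigl|n-\sum_i\widetilde B_i(t)\Bigr|\le\|Z(n)-\widetilde B(t)\|_1.
\]
Put $R=d+\|G\|_2^2$ and $\xi_i(t)=\sqrt{v_i(t)}\,G_i$. The triangle inequality and Lemma~\ref{lem:clock}(a) give
\[
\|\widetilde N(n)-Z(n)\|_1\le2\|\widetilde B(t)-Z(n)\|_1\le176R+2\|m(t)+\xi(t)-Z(n)\|_1.
\]
This holds for all $t$ simultaneously. It remains to find $t$, possibly depending on $G$, for which the last norm is at most $2R$.

Write $m,s,v,\xi$ for the values at $t_n$, and set
\[
S:=\sum_is_i,\qquad\ell:=-\frac1S\sum_i\xi_i.
\]
Then $Z(n)=m+\xi+\ell s$. Since $v_i=s_i(1+e^{-\beta_im_i})/2\le s_i$, Cauchy--Schwarz gives $\|\xi\|_1\le\sqrt{SR}$ and $|\ell|\le\sqrt{R/S}$.

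If $S\le R$, take $t=t_n$. The norm in question is then $|\ell|S\le\sqrt{SR}\le R$.

If $S>R$, then $|\ell|\le1$, and we take $t=t_ne^\ell$. Direct differentiation shows that, for all $y>0$,
\[
y\,m_i'(y)=s_i(y),\qquad y\,s_i'(y)=e^{-\beta_im_i(y)}s_i(y),\qquad y\,v_i'(y)=e^{-2\beta_im_i(y)}s_i(y).
\]
In particular, $0\le y\,s_i'(y)\le s_i(y)$ and $0\le y\,v_i'(y)\le v_i(y)$. So both $s_i(t_ne^u)/s_i$ and $v_i(t_ne^u)/v_i$ lie in $[e^{-|u|},e^{|u|}]$. Consequently,
\begin{align*}
|m_i(t)-m_i-\ell s_i|&=\Bigl|\int_0^\ell\bigl(s_i(t_ne^u)-s_i\bigr)\,du\Bigr|\le\bigl(e^{|\ell|}-1-|\ell|\bigr)s_i\le\ell^2s_i,\\
|\xi_i(t)-\xi_i|&\le\bigl(e^{|\ell|/2}-1\bigr)|\xi_i|\le|\ell|\,|\xi_i|.
\end{align*}
Summing over $i$ bounds the norm by $\ell^2S+|\ell|\sqrt{SR}\le2R$.
\end{proof}

\subsection{Section 2.3 Proofs: Convergence Rates}\label{app:rates}

We first record the behavior of the Gaussian parameters.

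\begin{lemma}\label{lem:param}
For all $t\ge0$ and $n\ge1$,
\[
\|\Pi m(t)\|_1\le2\sum_i\frac{|c_i|}{\beta_i},\qquad\delta(n)=\Pi m(t_n),\qquad\sigma_i(n)^2\le\frac{1-p_i^*}{\beta_i}.
\]
As $n\to\infty$, we have $\delta_i(n)\to c_i/\beta_i$, $v_i(t_n)\to1/(2\beta_i)$, $q_i\to p_i^*$ and $\sigma_i(n)^2\to(1-p_i^*)/(2\beta_i)$.
\end{lemma}

\begin{proof}
There is $\theta>0$ such that $\beta_iw_i=\theta e^{c_i}$ for all $i$. With $f_t(x):=\log(1+\theta te^x)$,
\[
(\Pi m(t))_i=\frac1{\beta_i}\sum_jp_j^*\bigl(f_t(c_i)-f_t(c_j)\bigr).
\]
As $f_t$ is $1$-Lipschitz, each difference is at most $|c_i|+|c_j|$ in absolute value. Summing over $i$ gives the first bound. The formula for $\delta(n)$ follows from the definition of $t_n$.

As $n\to\infty$ we have $t_n\to\infty$, so $f_{t_n}(c_i)-f_{t_n}(c_j)\to c_i-c_j$, $s_i\to1/\beta_i$ and $v_i\to1/(2\beta_i)$. Together with $\sum_jp_j^*c_j=0$, these imply all the limits.

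Finally, let $\bar s_i=\sum_{j\ne i}s_j$. From $v_j\le s_j$ we get $\sigma_i(n)^2\le s_i\bar s_i/(s_i+\bar s_i)$. The right side increases in $s_i$ and $\bar s_i$. Replacing every $s_j$ by its upper bound $1/\beta_j$ gives $(1-p_i^*)/\beta_i$.
\end{proof}

Below, we write $\Delta_n:=n\,\E\TV=\frac12\E\|Y(n)\|_1$.

\proofheading{Proof of Theorem~\ref{thm:main} (Average-Case Error)}
\noindent\emph{Theorem.} We have $\bigl|\Delta_n-\frac12\sum_i\E|\delta_i(n)+\sigma_i(n)G_1|\bigr|\le180d$, with the stated limits and the special case \eqref{eq:aligned}.

\begin{proof}
By Proposition~\ref{prop:frozen} and Theorem~\ref{thm:coupling},
\[
\bigl|\Delta_n-\tfrac12\E\|Z(n)-np^*\|_1\bigr|\le\tfrac12\E\|\widetilde N(n)-Z(n)\|_1\le180d.
\]
This is the claimed inequality, and Lemma~\ref{lem:param} gives the limits.

If $w=p^*$, then $\beta_im_i(t)$ does not depend on $i$. Hence $m_i(t_n)=np_i^*$, $q=p^*$ and $v_i(t_n)=\frac12p_i^*S_\beta(1-e^{-2n/S_\beta})$. It follows that
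\[
\delta_i(n)=0,\qquad\sigma_i(n)^2=\frac{1-p_i^*}{2\beta_i}\bigl(1-e^{-2n/S_\beta}\bigr).
\]
Since $\E|G_1|=\sqrt{2/\pi}$, we obtain \eqref{eq:aligned}.
\end{proof}

\proofheading{Proof of Theorem~\ref{thm:matching} (Matching Bounds)}
\noindent\emph{Theorem.} (i) $\sup_n\Delta_n\asymp\limsup_n\Delta_n\asymp K$. (ii) If $\max_i\beta_i\le1$ and $n\min_ip_i^*\ge1$, then $\Delta_n\asymp d+L_n$, where $L_n:=\sum_i(|\delta_i(n)|+\sigma_i(n))$.

\begin{proof}
For $a\in\R$ and $\sigma\ge0$, Jensen's inequality and symmetry give
\[
\E|a+\sigma G_1|\ge\max\bigl\{|a|,\sqrt{2/\pi}\,\sigma\bigr\}\ge(|a|+\sigma)/3.
\]
The expectation is also at most $|a|+\sigma$. Theorem~\ref{thm:main} therefore yields
\begin{equation}\label{eq:L}
L_n/6-180d\le\Delta_n\le L_n/2+180d.
\end{equation}

(i) By Lemma~\ref{lem:param}, $L_n\le2(K-d)$ and $\lim_nL_n\ge(K-d)/\sqrt2$. Thus $\sup_n\Delta_n\le180K$, and $\Lambda:=\limsup_n\Delta_n$ satisfies $\Lambda\ge(K-d)/9-180d$. Since the counts are integers,
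\[
|Y_i(n)|\ge\operatorname{dist}(np_i^*,\Z)\ge\pi^{-1}\sin^2(\pi np_i^*).
\]
The Ces\`aro means of $\sin^2(\pi np_i^*)$ tend to $1/2$, because $0<p_i^*<1$. So $\Lambda\ge d/(4\pi)$. The two lower bounds together show that $K$ is at most an absolute multiple of $\Lambda$.

(ii) By \eqref{eq:L}, it suffices to bound $\Delta_n/d$ below by an absolute constant. We use the original exponential clocks. Let $k_i\ge1$ be an integer nearest to $np_i^*$, and let $\lambda_i$ and $\rho_i^2$ be the mean and variance of $T_{i,k_i}$.

The variable $U=T_{i,k_i}-\lambda_i$ is a centered sum of independent exponentials, so $\E U^4\le9\rho_i^4$. H\"older's inequality gives $\E|U|\ge\rho_i/3$, and hence $\E U_+=\E U_-\ge\rho_i/6$. By the Paley--Zygmund inequality, each of the events $\{U>\rho_i/12\}$ and $\{U<-\rho_i/12\}$ has probability at least $1/144$.

The next waiting time $T_{i,k_i+1}-T_{i,k_i}$ is exponential and independent of $U$. Its mean is $e^{\beta_ik_i}/w_i\le e\rho_i$, because $\beta_i\le1$ and $\rho_i\ge e^{\beta_i(k_i-1)}/w_i$. With $\epsilon:=(1-e^{-1/(12e)})/144$, we obtain
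\[
\P(T_{i,k_i}>\lambda_i)\ge\epsilon,\qquad\P(T_{i,k_i+1}<\lambda_i)\ge\epsilon.
\]
Take distinct $i,j$, labeled so that $\lambda_i\le\lambda_j$. With probability at least $\epsilon^2$, we have $T_{i,k_i+1}<T_{j,k_j}$. On this event the pair of counts never equals $(k_i,k_j)$, so $|Y_i(n)|+|Y_j(n)|\ge1/2$. Summing over $\lfloor d/2\rfloor$ disjoint pairs gives $\Delta_n\ge\epsilon^2\lfloor d/2\rfloor/4$.
\end{proof}

\proofheading{Proof of Theorem~\ref{thm:path} (Exact Pathwise Rate)}
\noindent\emph{Theorem.} Almost surely, $Y(n)/\sqrt{\log n}$ is bounded with limit set $\cK$, and the total variation error has the stated limit superior.

\begin{proof}
In this proof, implicit constants are deterministic and may depend on $d$, $\beta$ and $w$.

\emph{All limit points lie in $\cK$.} Apply Lemma~\ref{lem:clock}(b) at the time $T$ of the $n$th frozen ring. It gives
\[
\widetilde N(n)=m(T)+u+O\bigl(\log(2+\|G\|_2^2)\bigr)
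\]
for some $u$ with $0\le u_i\le|G_i|/\sqrt{\beta_i}$. In particular, $\sum_i\beta_iu_i^2\le\|G\|_2^2$. By Lemma~\ref{lem:param}, $\Pi m(T)=O(1)$.

Fix $\epsilon>0$. On the event $\|G\|_2^2\le2(1+\epsilon)^2\log n$, the vector $\Pi\widetilde N(n)/\sqrt{\log n}$ is therefore within $O(\log\log n/\sqrt{\log n})$ of $(1+\epsilon)\cK$. The complementary probabilities are summable in $n$. Since $Y(n)=\Pi N(n)$ has the law of $\Pi\widetilde N(n)$, the first Borel--Cantelli lemma shows that the distance from $Y(n)/\sqrt{\log n}$ to $(1+\epsilon)\cK$ tends to zero almost surely. Now let $\epsilon\downarrow0$ along a sequence.

\emph{Every point of $\cK$ is a limit point.} Define the levels
\[
H_i(n):=\beta_iN_i(n)-\log w_i=\beta_iY_i(n)-\log w_i+n/S_\beta,
\]
so that $p_i(n)\propto e^{-H_i(n)}$. Let $D(n):=\max_iH_i(n)-\min_iH_i(n)$. By the first part, there is a deterministic $M$ such that, almost surely, $D(n)\le M\sqrt{\log n}$ for all large $n$.

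Fix $u\in[0,\infty)^d$ with $\eta:=\frac12\sum_i\beta_iu_i^2<1$. From a state at time $n$ with $D(n)\le M\sqrt{\log n}$, put $H^*=\max_iH_i(n)$ and prescribe the following draws.
\begin{enumerate}
\item While some level is below $H^*$, draw the first index of lowest level. This takes at most $S_\beta D(n)+d$ draws, each of conditional probability at least $1/d$. Afterwards all levels lie in $[H^*,H^*+\max_j\beta_j]$. As $\sum_iY_i=0$, we then have $Y=O(1)$.
\item For $i=1,\dots,d$ in turn, draw $i$ exactly $\lfloor u_i\sqrt{\log n}\rfloor$ times. All levels remain at least $H^*$. Hence the $(l+1)$th draw of $i$ in this phase has conditional probability at least $d^{-1}\exp(-\max_j\beta_j-\beta_il)$.
\end{enumerate}
The prescription has length $O(\sqrt{\log n})$ and ends with $Y=\sqrt{\log n}\,\Pi u+O(1)$. Given $\cF_n$, the sampler follows it with probability at least $\exp(-\eta\log n-O(\sqrt{\log n}))$.

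Let $n_j=\lfloor j\log j\rfloor$. Let $A_j$ be the event that $D(n_j)\le M\sqrt{\log n_j}$ and the prescription is followed from time $n_j$. Since $n_{j+1}-n_j\ge\log j-1$, we have $A_j\in\cF_{n_{j+1}}$ for large $j$. Since $\eta<1$, the series $\sum_j\P(A_j\mid\cF_{n_j})$ diverges almost surely. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_j$ occur, so $\Pi u$ is almost surely a limit point. Rational choices of $u$ give a dense subset of $\cK$, and the limit set is closed.

\emph{The constant.} If $\sum_iy_i=0$, then $\frac12\|y\|_1=\max_A\sum_{i\in A}y_i$. For $u\ge0$ with $\sum_i\beta_iu_i^2\le2$, Cauchy--Schwarz gives
\[
\sum_{i\in A}(\Pi u)_i=(1-p^*(A))\sum_{i\in A}u_i-p^*(A)\sum_{i\notin A}u_i\le(1-p^*(A))\sqrt{2S_\beta\,p^*(A)}.
\]
Equality holds when $u$ is a suitable multiple of $(\beta_i^{-1}\mathbf 1_{\{i\in A\}})_i$. Maximizing over $A$ completes the proof.
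\end{proof}

\subsection{Section 3 Proofs: Concentration and Predictability}\label{app:conseq}

\proofheading{Proof of Corollary~\ref{cor:conc}}
\noindent\emph{Corollary.} With probability at least $1-3e^{-x}$, the quantity $\frac12\|Y(n)\|_1$ is within $\sqrt{S_\beta x}+360(d+x)$ of $\frac12\E\|Z(n)-np^*\|_1$.

\begin{proof}
As a function of $G$, the variable $F=\frac12\|Z(n)-np^*\|_1$ has Euclidean Lipschitz constant at most $(\sum_iv_i)^{1/2}\le\sqrt{S_\beta/2}$. By Gaussian concentration, with probability at least $1-3e^{-x}$ we have both $|F-\E F|\le\sqrt{S_\beta x}$ and $\|G\|_2\le\sqrt d+\sqrt{2x}$. On this event, Theorem~\ref{thm:coupling} gives
\[
\bigl|\tfrac12\|\widetilde N(n)-np^*\|_1-F\bigr|\le90(3d+4x)\le360(d+x).
\]
Proposition~\ref{prop:frozen} transfers the conclusion to $N(n)$.
\end{proof}

\proofheading{Proof of Corollary~\ref{cor:pred}}
\noindent\emph{Corollary.} For $\beta=hb$, every limit point of $\E\max_ip_i(n)$ is within $O(h)$ of $p^*_{\max}\bigl(1+\sqrt{\min_i\beta_i/2}\;\E\max_{i\in I^*}G_i\bigr)$.

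\begin{proof}
For $\zeta\in\R^d$, let
\[
\Psi(\zeta):=\max_i\frac{p_i^*e^{-\zeta_i}}{\sum_jp_j^*e^{-\zeta_j}}.
\]
This function does not depend on $h$. It is bounded, $1$-Lipschitz for the $\ell^1$ norm, and unchanged when a constant is added to all coordinates. Moreover, $\max_ip_i(n)=\Psi\bigl((\beta_iY_i(n)-c_i)_i\bigr)$. By Proposition~\ref{prop:frozen} and Theorem~\ref{thm:coupling}, replacing $N(n)$ by $Z(n)$ changes the expectation by at most $360d\max_i\beta_i=O(h)$, uniformly in $n$.

By Lemma~\ref{lem:param}, as $n\to\infty$,
\[
\beta_i\bigl(Z_i(n)-np_i^*\bigr)-c_i\;\longrightarrow\;\sqrt{\beta_i/2}\,G_i-\frac1{S_\beta}\sum_j\frac{G_j}{\sqrt{2\beta_j}}.
\]
The last term is the same for all $i$. By bounded convergence, every limit point of $\E\max_ip_i(n)$ is therefore within $O(h)$ of $\E\Psi(\zeta)$, where $\zeta_i=\sqrt{\beta_i/2}\,G_i$.

Near the origin, the maximum defining $\Psi$ is attained in $I^*$. Taylor's theorem then gives
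\[
\Psi(\zeta)=p^*_{\max}\Bigl(1+\max_{i\in I^*}(-\zeta_i)+\sum_jp_j^*\zeta_j\Bigr)+O(\|\zeta\|_1^2).
\]
This extends to all $\zeta$, with a constant depending only on $p^*$, since both $\Psi$ and the displayed main term grow at most linearly. Finally, $\E\zeta_j=0$, $\E\|\zeta\|_1^2=O(h)$, and $\beta_i=\min_j\beta_j$ for $i\in I^*$. Taking expectations and using the symmetry of $G$ completes the proof.
\end{proof}

\end{document}
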